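# Degenerate linear programs: how many inequalities does an approximate critical region need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex critical regions of support set and optimal partition invariancy can have about $n^{d+1}$ facets, where $n$ is the number of variables and $d$ measures degeneracy. We ask how many inequalities are needed for an inner approximation that preserves all symmetric tolerances within a factor $\rho$. For fixed $d$ and $\rho>1$ such that $a=2(d+1)/(\rho+1)$ is not an integer, the worst-case answer is $\Theta(n^{\lceil a\rceil})$. If moreover $a>1$, then under the Strong Exponential Time Hypothesis $\lceil a\rceil$ is also the optimal exponent of the time needed to approximate grouped tolerances from a tableau. For arbitrary $d$, a system of $n$ inequalities with factor $2d+1$ can be found in polynomial time, and no smaller factor can be guaranteed with $o(n^2)$ inequalities. Finally, one linear program approximates Wendell's tolerance within a factor $O(\sqrt d\log 2d)$, whatever the numbers of variables and parameters.

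**Keywords:** *Linear programming, degeneracy, tolerance analysis, parametric optimization, projection of polyhedra.*

## 1 Introduction

Consider the linear program

$$\min\ \lambda^Tx\ \text{ subject to }\ Ax=\delta,\ x\ge 0, \tag{P}$$

with $n$ variables. Either $\lambda$ or $\delta$ is a vector of parameters. We denote it by $\mu$ and its nominal value by $\mu^0$.

The parameters that keep a basis optimal are described by at most $n$ inequalities, which is why Wendell's tolerance [20] is easy to compute. Under degeneracy, this region depends on an arbitrary choice of basis. Support set and optimal partition invariancy avoid the choice, and Hladík [7] described their critical regions for any number of parameters. His description lists all extremal directions of a cone, and determining maximal tolerances is NP-hard [8]. It is therefore natural to ask what accuracy a short description can reach.

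Let $\Upsilon$ be the closure of one of the convex critical regions of [7]; the two nonconvex ones are not treated here. The perturbations admissible with both signs form the set

$$\mathcal K:=\{h\mid \mu^0+h\in\Upsilon,\ \mu^0-h\in\Upsilon\}.$$

A linear system is a *$\rho$-description* of $\Upsilon$ if its solution set $\mathcal A$ satisfies

$$\mu^0+\rho^{-1}\mathcal K\ \subseteq\ \mathcal A\ \subseteq\ \Upsilon .$$

Its *size* is the number of inequalities; equations are not counted. Such a system accepts no inadmissible parameter. It underestimates every symmetric tolerance by a factor of at most $\rho$, for all norms, all weights and all choices of the perturbed coefficients at once.

We show that the trade-off between size and accuracy is governed by the *degeneracy dimension* $d$, defined in Section 2.3. It is at most the dimension of the dual optimal set when $\mu=\lambda$, and of the primal optimal set when $\mu=\delta$. Put $a:=2(d+1)/(\rho+1)$.

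- **Exact exponent.** For fixed $d\ge1$ and $\rho>1$ with nonintegral $a$, the worst-case size of a smallest $\rho$-description is $\Theta(n^{\lceil a\rceil})$ (Corollary 1).
- **Arbitrary degeneracy.** Size $n$ suffices for $\rho=2d+1$ (Theorem 1). For $n$ at least a fixed polynomial in $d$, we determine the exponent for every $\rho$ up to a factor $O(\sqrt{\log 2d})$ (Theorems 3 and 4).
- **Running time.** For fixed $d$ and nonintegral $a>1$, grouped tolerances can be $\rho$-approximated from a tableau with $k$ parameters in $O(n^{\lceil a\rceil}k)$ operations. The exponent is optimal under the Strong Exponential Time Hypothesis (Theorem 5).
- **Wendell's tolerance.** One linear program of polynomial size gives the factor $O(\sqrt d\log 2d)$ (Theorem 6).

The closest earlier bounds depend on the dimension of the parameter space. Barvinok [3] approximates a symmetric body in $\mathbb R^k$ within a factor of order $\sqrt{k/t}$ by $k^{O(t)}$ inequalities. The randomized algorithm of Khot and Naor [12] gives the factor $O(\sqrt{k/\log k})$ for a box. The only bound in terms of $d$ alone that we know follows from the Kadec–Snobar theorem [10]: the projection of a *centrally symmetric* polytope along $d$ dimensions is within a factor $1+\sqrt d$ of a section. Critical regions are projections of orthants, and for them the correct order turns out to be $d$. Our results can thus also be read as an approximate form of Fourier–Motzkin elimination. Tools taken from other areas are credited where they are used.

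**Notation**

| | |
|---|---|
| $e_i$, $\mathbf 1$ | the $i$-th unit vector, the vector of ones |
| $\lvert z\rvert$, $y\circ z$ | entrywise absolute value, entrywise product |
| $\lVert z\rVert$ | Euclidean norm |
| $H_{i\bullet}$, $H_{\bullet j}$ | a row and a column of a matrix $H$ |
| $\Delta$ | the simplex $\{w\ge0\mid\mathbf 1^Tw=1\}$ |
| $dist(f,E)$ | $\ell_1$-distance from a vector $f$ to a subspace $E$ |

## 2 Critical regions

Let $x^*$ be an optimal solution of the nominal problem and let $P:=\{i\mid x_i^*>0\}$. The following two formulas come from [7].

### 2.1 Objective function perturbation

The costs that admit an optimal solution with support $P$ form the cone

$$\Upsilon=\{A^Ty+x\mid y\text{ free},\ x\ge0,\ x_P=0\}.$$

The representations of $\lambda^0$ in this form are the optimal dual solutions with their slacks.

### 2.2 Right-hand side perturbation

The right-hand sides that admit an optimal solution with support contained in $P$ form the cone

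$$\Upsilon=\{A_Px_P\mid x_P\ge0\}.$$

Its relative interior corresponds to support equal to $P$. The representations of $\delta^0$ form a face of the primal optimal set.

For both kinds of perturbation, if $x^*$ belongs to a strictly complementary pair, then the relative interior of $\Upsilon$ is the region of optimal partition invariancy.

### 2.3 Reduced form

Both regions can be written as $\Upsilon=\mathcal L+\{Gx\mid x\ge0\}$, where $\mathcal L$ is a subspace and $G$ has at most $n$ columns. Put

$$\mathcal F:=\{x\ge0\mid Gx\in\mu^0+\mathcal L\}.$$

**Lemma 1.** *In constructing $\rho$-descriptions, we may assume that $\mathcal L=\{0\}$, that $G$ has full row rank, and that $\mathcal F$ is bounded and contains some $x^0>0$. The reduction does not increase $\dim\mathcal F$, and it takes polynomial time for rational data.*

*Proof.* Delete the columns $i$ for which $x_i=0$ throughout $\mathcal F$. If $x^+$ and $x^-$ represent $\mu^0+h$ and $\mu^0-h$, then their average lies in $\mathcal F$, so they use no deleted column. Hence $\mathcal K$ is unchanged, the cone does not grow, and $\mathcal F$ now contains a positive vector.

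Next, some recession direction of $\mathcal F$ is positive in all coordinates that are unbounded on $\mathcal F$. Adding multiples of it shows that these coordinates may be made free without changing the cone. Move their columns into $\mathcal L$. The new $\mathcal F$ is the projection of the old one onto the bounded coordinates.

Finally, restrict to the linear span of the cone, which takes only equations, and factor out $\mathcal L$. Every step is done by linear programming or linear algebra. $\square$

We use the reduced form from now on and write $n$ for the number of columns of $G$. Define

$$d:=\dim\mathcal F=\dim\ker G,\qquad s:=d+1 .$$

If $d=0$, then $n$ inequalities describe $\Upsilon$ exactly, so let $d\ge1$. Since $\mathcal F$ is bounded, $\mu^0\ne0$, and so the linear span of $\mathcal F$ has dimension $s$. Positive scaling of the columns of $G$ does not change $\Upsilon$.

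Each $z\perp\ker G$ defines a linear form $\ell_z$ on the parameter space by $\ell_z(Gx):=z^Tx$. Call $z$ *normalized* if $z^Tx=1$ for all $x\in\mathcal F$. Let $\mathcal Q$ be the set of nonnegative normalized vectors. It is a polytope, and each of its vertices has at most $s$ nonzero entries. By the Farkas lemma,

$$\Upsilon=\{\mu\mid \ell_p(\mu)\ge0\ \forall p\in\mathcal Q\},\qquad \mathcal K=\{h\mid |\ell_p(h)|\le1\ \forall p\in\mathcal Q\}. \tag{1}$$

The vertices of $\mathcal Q$ give the exact description, of size at most $\binom ns$.

If $\mu^0\pm h=Gx^\pm$ with $x^\pm\ge0$, then $h=G(x^+-x^-)/2$ and $(x^++x^-)/2\in\mathcal F$. Therefore

$$|\ell_z(h)|\le\max_{x\in\mathcal F}|z|^Tx\qquad\text{for all }h\in\mathcal K,\ z\perp\ker G. \tag{2}$$

## 3 Approximate descriptions

### 3.1 Linear size

**Lemma 2.** *Let $\bar p\in\mathcal Q$, let $\mathcal S\subseteq\mathcal Q$ be finite and let $\gamma\ge0$. Suppose that $(p+\gamma\bar p)/(1+\gamma)\in conv\,\mathcal S$ for every $p\in\mathcal Q$. Then*

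$$(1+\gamma)\ell_q(\mu)-\gamma\ell_{\bar p}(\mu)\ge0\qquad\forall q\in\mathcal S \tag{3}$$

*is a $(2\gamma+1)$-description.*

*Proof.* Every $\ell_p$ with $p\in\mathcal Q$ is a convex combination of the forms in (3). By (1), all solutions of (3) lie in $\Upsilon$. Each form in (3) equals $1$ at $\mu^0$ and is at least $-(2\gamma+1)$ on $\mathcal K$. $\square$

We obtain $\bar p$ and $\mathcal S$ from the ellipsoid of largest volume in $\mathcal F$. Scale the columns of $G$ so that its center is $\mathbf 1$. Choose affine coordinates $\zeta\in\mathbb R^d$ in which it is the unit ball. Then $x_i=1+a_i^T\zeta$ on $\mathcal F$, where $\|a_i\|\le1$. With $Cw:=\sum_iw_ia_i$ we have

$$\mathcal Q=\{p\in\Delta\mid Cp=0\}.$$

John's theorem [2] provides an index set $J$, with $\|a_j\|=1$ for $j\in J$, and weights $\omega_j>0$ such that

$$\sum_{j\in J}\omega_ja_j=0,\qquad\sum_{j\in J}\omega_ja_ja_j^T=I .$$

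Taking traces gives $\sum_j\omega_j=d$. By Carathéodory's theorem we may assume $|J|\le M:=d(d+3)/2$. Put $\bar p:=\frac1d\sum_j\omega_je_j\in\mathcal Q$, and for $\kappa>0$ define the affine map

$$q_\kappa(w):=\frac1{1+\kappa d}\Big(w+\sum_{j\in J}\omega_j\big(\kappa-a_j^TCw\big)e_j\Big).$$

For $w\in\Delta$, John's identities give $Cq_\kappa(w)=0$ and $\mathbf 1^Tq_\kappa(w)=1$. Consequently

$$q_\kappa(w)\in\mathcal Q\quad\text{if } w\in\Delta \text{ and } a_j^TCw\le\kappa\ \ \forall j\in J, \tag{4}$$

$$q_\kappa(p)=\frac{p+\kappa d\,\bar p}{1+\kappa d}\quad\text{if } p\in\mathcal Q. \tag{5}$$

**Theorem 1.** *There is a $(2d+1)$-description of size at most $n$. For rational data, one can be found in polynomial time.*

*Proof.* Since $a_j^Ta_i\le1$, all vectors $q_1(e_i)$ lie in $\mathcal Q$ by (4). Also $q_1(p)=\sum_ip_iq_1(e_i)$ for $p\in\mathcal Q$. By (5), Lemma 2 applies with $\gamma=d$.

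The ellipsoid need not be computed. Consider the following linear conditions on a vector $\bar p\in\mathcal Q$ and an $n\times n$ matrix $X\ge0$:

$$X_{\bullet i}\perp\ker G\ \ \forall i,\qquad Xz=z+d\,(z^Tx^0)\,\bar p\ \ \ \forall z\perp\ker G .$$

Their solvability is invariant under scaling of the columns of $G$. In the scaling above, $X_{\bullet i}=(d+1)q_1(e_i)$ is a solution. So linear programming finds a solution for the original data.

For any solution, let $\mathcal S$ consist of the nonzero columns of $X$, scaled to lie in $\mathcal Q$. For $p\in\mathcal Q$, the vector $p+d\bar p=Xp$ is a nonnegative combination of $\mathcal S$. Its inner product with $x^0$ shows that the coefficients sum to $d+1$. Lemma 2 applies again. $\square$

### 3.2 Fixed degeneracy

The idea is to replace the indices in the support of a vertex of $\mathcal Q$ by similar indices from a list of bounded length. The vertex is then recovered from vectors that keep only $t$ of the original indices.

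**Theorem 2.** *Let $1\le t\le s$ be an integer and let $\rho>2s/t-1$. There is a $\rho$-description of size at most $cn^t$, where $c$ depends only on $d$, $t$ and $\rho$.*

*Proof.* Put $\beta:=2s/t-1$ and choose $\eta>0$ with $(1+2s^2\eta)\beta\le\rho$. Scale the columns so that $\max_{x\in\mathcal F}x_i=1$ for all $i$.

Apply Gaussian elimination with partial pivoting to an $n\times s$ basis matrix of the span of $\mathcal F$. This gives a set $J_0$ of $s$ pivot indices and coefficients $|\alpha_{ij}|\le2^s$ such that

$$x_i=\sum_{j\in J_0}\alpha_{ij}x_j\qquad\forall x\in\mathcal F .$$

Divide $[-2^s,2^s]^s$ into cubes of side at most $\eta$. From each cube that contains some vector $(\alpha_{ij})_{j\in J_0}$, select one such index as its representative. Let $\bar\imath$ be the representative of the cube of $i$. Let $J_1$ consist of $J_0$ and all representatives. Its size is bounded in terms of $s$ and $\eta$. The vectors

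$$g^i:=e_i-e_{\bar\imath}-\sum_{j\in J_0}(\alpha_{ij}-\alpha_{\bar\imath j})e_j$$

are orthogonal to $\mathcal F$.

For a set $I$ of $t$ indices, let $\mathcal Z_I$ be the set of normalized vectors $z$ supported on $I\cup J_1$ such that

$$z_j\ge-s\eta\ \ (j\in J_0),\qquad z_j\ge0\ \ (j\notin J_0).$$

It is bounded because $z^Tx^0=1$ and $x^0>0$. It has at most $2^{t+|J_1|}$ vertices. Let $\mathcal S$ be the set of vertices of all $\mathcal Z_I$. We claim that

$$|\ell_z(\mu-\mu^0)|\le1/\beta\qquad\forall z\in\mathcal S \tag{6}$$

is a $\rho$-description.

For $z\in\mathcal S$ and $x\in\mathcal F$ we have $|z|^Tx\le z^Tx+2s^2\eta=1+2s^2\eta$. By (2), all points of $\mu^0+\rho^{-1}\mathcal K$ satisfy (6).

For the other inclusion, take a vertex $p=\sum_{u=1}^sp_ue_{i_u}$ of $\mathcal Q$, allowing zero coefficients. Each $p_u\le1$, because $x_{i_u}=1$ at some point of $\mathcal F$. For $R\subseteq\{1,\dots,s\}$ put

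$$z(R):=p-\sum_{u\notin R}p_ug^{i_u}.$$

This vector is normalized. It equals $\sum_{u\in R}p_ue_{i_u}+\sum_{u\notin R}p_ue_{\bar\imath_u}$ plus a vector supported on $J_0$ with entries of absolute value at most $s\eta$. Thus $z(R)\in conv\,\mathcal S$ whenever $|R|\le t$.

Let $\bar z$ be the average of $z(R)$ over all sets $R$ of size $t$. Then $\bar z=\frac tsp+(1-\frac ts)z(\emptyset)$, that is,

$$p=\frac st\,\bar z-\Big(\frac st-1\Big)z(\emptyset).$$

The absolute values of the two coefficients sum to $\beta$. Hence (6) implies $|\ell_p(\mu-\mu^0)|\le1$ for every vertex $p$, and $\mu\in\Upsilon$ by (1). $\square$

### 3.3 Arbitrary degeneracy

The constant in Theorem 2 grows quickly with $d$. We can remove it at a small loss in accuracy. Sparsifying convex combinations by partial colorings is a known technique; see [18]. We use the following result of Lovett and Meka [16], in the exact form that follows by compactness.

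*Let $v_j\in\mathbb R^r$ and $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le r/16$. Then there is $\chi\in[-1,1]^r$ with at least $r/2$ entries equal to $\pm1$ and with $|v_j^T\chi|\le c_j\|v_j\|$ for all $j$.*

**Theorem 3.** *For every integer $t$ with $128\le t\le d$, there is a $\rho$-description of size at most $n^{2t}$, where*

$$\rho=1+\frac{1024\,d\sqrt{\ln M}}{t},\qquad M=\frac{d(d+3)}2 .$$

*Consequently, for all $d\ge1$ and $\rho\ge1$, size $n^{O(1+d\sqrt{\log 2d}/\rho)}$ suffices, with an absolute constant in the exponent.*

*Proof.* Use the coordinates of Section 3.1 and put $\kappa:=512\sqrt{\ln M}/t$. Let $\mathcal W$ be the set of $w\in\Delta$ with at most $t$ nonzero entries and with $a_j^TCw\le\kappa$ for all $j\in J$.

We show that $\mathcal Q\subseteq conv\,\mathcal W$. By separation, it is enough to find, for every $p\in\mathcal Q$ and $f\in\mathbb R^n$, some $w\in\mathcal W$ with $f^Tw=f^Tp$.

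Start with $w:=p$, for which $Cw=0$. Suppose that $w$ has $r>t$ nonzero entries. Let $I$ index the $r':=\lceil r/2\rceil\ge64$ smallest of them. Each is at most $2/r$. Let $V$ be the matrix with columns $w_ia_i$, $i\in I$. Its squared Frobenius norm is at most $4r'/r^2$, so at most $r'/64$ of its singular values exceed $16/r$.

Apply the Lovett–Meka theorem in $\mathbb R^I$ to the following vectors:

- the right singular vectors of these large singular values, with threshold $0$;
- the vectors $(w_i)_{i\in I}$ and $(f_iw_i)_{i\in I}$, with threshold $0$;
- the projections of $V^Ta_j$, $j\in J$, onto the orthogonal complement of those singular vectors, with threshold $4\sqrt{\ln M}$. These projections have norm at most $16/r$.

The hypothesis holds because $r'/64+2+1\le r'/16$. After changing the sign of $\chi$ if necessary, at least $r/8$ of its entries equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$.

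The new vector lies in $\Delta$ and has the same value of $f^Tw$. It has at most $7r/8$ nonzero entries. Each $a_j^TCw$ changes by at most $64\sqrt{\ln M}/r$. Repeat until at most $t$ nonzero entries remain. The sum of $1/r$ over all steps is at most $8/t$, so the final vector lies in $\mathcal W$.

The set $\mathcal W$ is a union of $\binom nt$ polytopes. Each has dimension at most $t-1$ and is given by at most $2n$ inequalities. Together they have at most $\binom nt(2n)^{t-1}\le n^{2t}$ vertices. Let $\mathcal S$ be the image of these vertices under $q_\kappa$. By (4) and (5), Lemma 2 applies with $\gamma=\kappa d$.

For the last statement, use the exact description if $\rho<2$. Otherwise take the least integer $t\ge128$ for which the displayed factor is at most $\rho$. If this $t$ exceeds $d$, use the exact description again. $\square$

### 3.4 Lower bound

Split $n=sb$ variables into $s$ blocks of length $b$, and consider the problem

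$$\min\ \lambda^Tx\ \text{ subject to }\ \text{all blocks of $x$ have the same sum},\ x\ge0, \tag{7}$$

with $\lambda^0=\mathbf 1$ and $x^*=0$. In the reduced form, $\ker G$ consists of the vectors that are constant on each block and whose $s$ constants sum to zero. The set $\mathcal F$ is a simplex of dimension $d=s-1$. The set $\mathcal Q$ consists of the nonnegative vectors whose blocks each sum to $1/s$. Its vertices are

$$p^y=\frac1s\sum_{u=1}^se_{(u,y_u)},\qquad y\in\{1,\dots,b\}^s .$$

The same reduced form arises under right-hand side perturbation: take $A=G$, $\lambda=0$ and $x^*=\mathbf 1$.

**Theorem 4.** *Let $1\le t\le s$ be an integer, and let $0<\eta\le1$ satisfy $t-1+\eta<2s/(\rho+1)$. Every $\rho$-description for (7) has size at least*

$$\tfrac12\big(\eta n/s^3\big)^t .$$

*Proof.* The set $\mathcal K$ is a symmetric neighborhood of zero. Hence a $\rho$-description has no nontrivial equations, and each nontrivial inequality can be written as $\ell_z(\mu-\mu^0)\ge-1/\rho$ with $z\perp\ker G$.

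Such a form satisfies $|\ell_z|\le1$ on $\mathcal K$. By (1) and polarity, $z$ is a convex combination of a point of $\mathcal Q$ and a point of $-\mathcal Q$. Since $\mathcal A\subseteq\Upsilon$, the Farkas lemma shows that each $p\in\mathcal Q$ is a convex combination of $0$ and the vectors $\rho z$. Thus a description of size $m$ yields a set $\mathcal S\subseteq\mathcal Q$ with

$$|\mathcal S|\le2m,\qquad\mathcal Q\subseteq\rho\,conv\,(\mathcal S\cup-\mathcal S). \tag{13}$$

For $q\in\mathcal S$, call an index $(u,i)$ *heavy* if $sq_{(u,i)}>\eta/s$. Each block has fewer than $s/\eta$ heavy indices. For uniformly random $y$, the probability that at least $t$ of the indices $(u,y_u)$ are heavy is less than

$$\binom st\Big(\frac s{\eta b}\Big)^t\le\Big(\frac{s^3}{\eta n}\Big)^t .$$

If $m$ is below the stated bound, some $y$ avoids this event for all $q\in\mathcal S$. Put $\theta:=t-1+\eta$ and

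$$f(z):=2s\sum_{u=1}^sz_{(u,y_u)}-\theta\,\mathbf 1^Tz .$$

For $q\in\mathcal S$ we have $0\le s\sum_uq_{(u,y_u)}\le\theta$, and so $|f(q)|\le\theta$. On the other hand, $f(p^y)=2s-\theta$. Then (13) gives $2s-\theta\le\rho\theta$, which contradicts $\theta<2s/(\rho+1)$. $\square$

**Corollary 1.** *Fix $d\ge1$ and $\rho>1$, and suppose that $a=2(d+1)/(\rho+1)$ is not an integer. Consider problems with at most $n$ variables and degeneracy dimension at most $d$. The worst-case size of a smallest $\rho$-description is $\Theta(n^{\lceil a\rceil})$, for either kind of perturbation.*

*Proof.* Put $t:=\lceil a\rceil$, so that $t-1<a<t\le s$. The upper bound follows from Theorem 2. For a problem whose degeneracy dimension is less than $t$, use the exact description instead. The lower bound follows from Theorem 4 with $0<\eta<a-t+1$. $\square$

Two other cases of Theorem 4 are worth noting. With $t=2$, every fixed factor below $2d+1$ requires $\Omega(n^2)$ inequalities. With $t=\lfloor a\rfloor\ge1$, $\eta=1/2$ and $n\ge4s^6$, problem (7) requires at least $\frac12n^{\lfloor a\rfloor/2}$ inequalities. So the exponent in Theorem 3 is optimal up to a factor $O(\sqrt{\log 2d})$.

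### 3.5 Illustrative example

**Example 1.** Take (7) with two blocks and cost vector $(\alpha,\beta)$. Here $d=1$, and $\Upsilon$ has the $b^2$ facets $\alpha_i+\beta_j\ge0$. Put John weight $1/2$ on the first index of each block. Theorem 1 gives the system

$$2\alpha_i\ge\alpha_1-\beta_1\ \ \forall i,\qquad 2\beta_j\ge\beta_1-\alpha_1\ \ \forall j .$$

It certifies that all costs may vary independently by $1/2$ around their nominal value $1$. The true tolerance is $1$. For any other symmetric shape the system loses a factor of at most $3$. A guarantee of $2.99$ for all shapes already requires $\Omega(b^2)$ inequalities.

## 4 Tolerance analysis

Let $\mu=\mu^0+B\nu$ with $\nu\in\mathbb R^k$, and let $\mathcal U\subset\mathbb R^k$ be a symmetric convex body. The *tolerance* is

$$\tau:=\sup\{\tau'\ge0\mid\mu^0+\tau'B\,\mathcal U\subseteq\Upsilon\}.$$

It is zero if some column of $B$ lies outside the linear span of $\mathcal K$. Otherwise $B=GH$ in the reduced form, and (1) gives

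$$\frac1\tau=\max_{p\in\mathcal Q}\ \max_{\nu\in\mathcal U}\ p^TH\nu. \tag{8}$$

A *$\rho$-approximation* is a number in $[\tau/\rho,\tau]$.

### 4.1 Grouped tolerances

Partition the parameters into groups, and let $\mathcal U$ be given by $\sum_{j\in\Gamma}|\nu_j|\le1$ for each group $\Gamma$. Singleton groups give Wendell's box. A single group gives the shape used in the 100% rule. The input is the partition and the *tableau*, which consists of $x^0$, a basis of $\ker G$, and $H$.

The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$. By the sparsification lemma [9], we may assume that the formula has $O(v)$ clauses.

**Theorem 5.** *Fix $d$ and $\rho>1$ such that $a=2(d+1)/(\rho+1)>1$ is not an integer, and put $t:=\lceil a\rceil$.*

1. *The grouped tolerance can be $\rho$-approximated from the tableau in $O(n^tk)$ arithmetic operations.*
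2. *Under SETH, no deterministic algorithm does so in time $O(n^{t-\varepsilon}k^c)$, for any constants $\varepsilon,c>0$.*

The second part uses the protocol of Aaronson and Wigderson [1], in the way it is used for fine-grained inapproximability in [4, 11]. We combine it with a code, so that any $t$ of the $s$ blocks can check the formula.

*Proof.* 1. The scaling in Theorem 2 takes $n$ linear programs in $d$ variables, each solvable in $O(n)$ operations [17]. Note that $t\ge2$. Each polytope $\mathcal Z_I$ has a description of constant size, and its vertices have boundedly many nonzero entries. Return the tolerance of the system (6). Its reciprocal is

$$\beta\max_{z\in\mathcal S}\sum_\Gamma\max_{j\in\Gamma}|(H^Tz)_j|,$$

which takes $O(k)$ operations for each $z$.

2. Put $\theta:=t-1$, so that $\rho<2s/\theta-1$. We may assume $\varepsilon<1$. Let $\varphi$ be a formula of bounded width with $v$ variables and $O(v)$ clauses.

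*Shares.* Fix a field of characteristic two with at least $s$ elements. After adding a bounded number of dummy variables, read an assignment as a list of polynomials of degree less than $t$ over this field. Evaluating them at $s$ fixed points gives shares $y_1,\dots,y_s\in\{0,1\}^{v/t}$.

For a set $R$ of $t$ indices, arbitrary shares $(y_u)_{u\in R}$ determine an assignment by interpolation. Each bit of this assignment is the sum modulo two of $t$ bits, one computed from each share. A clause is therefore violated exactly when boundedly many such bits form one of boundedly many patterns.

Use one position for each clause and each violating pattern. We get arrays $\alpha_{R,u}(y_u)\in\{0,1\}^{h\times h}$ with $h=\Theta(\sqrt v)$, padded by zeros, with the following property. The assignment determined by $R$ satisfies $\varphi$ if and only if the entrywise product of the arrays $\alpha_{R,u}(y_u)$, $u\in R$, is zero.

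*Polynomials.* Choose a prime $q$ with $h^2<q\le2h^2$. Interpolate row $g$ of $\alpha_{R,u}(y_u)$ at the points $1,\dots,h$ by a polynomial $\alpha_{R,u,g}$ over $\mathbb F_q$ of degree less than $h$. Put

$$\Psi_R:=\sum_{g=1}^h\prod_{u\in R}\alpha_{R,u,g}.$$

Its degree is less than $th$. Since $q>h$, it vanishes at $1,\dots,h$ exactly when the assignment determined by $R$ satisfies $\varphi$.

For $r\in\mathbb F_q$, let the *message* $m_u(y_u,r)$ list the values $\alpha_{R,u,g}(r)$ for all $R\ni u$ and all $g$. The messages of the indices in $R$ determine $\Psi_R(r)$ by the formula above.

*Instances.* Enumerate all families $(\Phi_R)_R$ of polynomials of degree less than $th$ that vanish at $1,\dots,h$. There are $2^{O(h\log h)}=2^{o(v)}$ families. For each of them, take the reduced form of (7) with $b=2^{v/t}$, and index each block by the possible shares.

For each $r\in\mathbb F_q$ create one group of parameters. It has one parameter for each tuple $m=(m_1,\dots,m_s)$ of lists of field elements, in the format of messages, that produces the value $\Phi_R(r)$ for every $R$. Thus $k=2^{o(v)}$. Put

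$$H_{(u,y),(r,m)}:=\begin{cases}2s-\theta&\text{if }m_u(y,r)=m_u,\\-\theta&\text{otherwise.}\end{cases}$$

Let $N(y,r,m)$ be the number of indices $u$ with $m_u(y_u,r)=m_u$. By (8),

$$\frac1\tau=\max_y\sum_{r\in\mathbb F_q}\max_m\,|2N(y,r,m)-\theta| .$$

*Gap.* If $\varphi$ is satisfiable, take the shares of a satisfying assignment and $\Phi_R=\Psi_R$. For every $r$ the true messages give $N=s$. Hence $1/\tau\ge q(2s-\theta)$ for this family.

If $\varphi$ is unsatisfiable, then $\Psi_R\ne\Phi_R$ for every family, every $y$ and every $R$. Fix a family and $y$. For all but $\binom st th$ values of $r$, we have $\Psi_R(r)\ne\Phi_R(r)$ for all $R$. For such $r$, no tuple $m$ of the group agrees with $t$ true messages, so $0\le N\le\theta$. Hence

$$1/\tau\le q\theta+2s\binom st th=q(\theta+o(1)).$$

A $\rho$-approximation distinguishes the two cases for large $v$. Since $n=s2^{v/t}$, we would decide satisfiability in time $2^{(1-\varepsilon/t)v+o(v)}$ for every bounded width. This contradicts SETH. $\square$

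### 4.2 Wendell's tolerance

Now let $\mathcal U=[-1,1]^k$. Restricting the re-optimized solution to be affine in $\nu$, as in adjustable robust optimization [5], leads to the problem

$$\phi^*:=\min\ \phi\ \text{ subject to }\ GY=B,\quad Gx=\phi\mu^0,\quad\|Y_{i\bullet}\|_1\le x_i\ \ \forall i. \tag{9}$$

It is a linear program of polynomial size. For $d=0$ it reduces to Wendell's formula.

**Theorem 6.** *There is an absolute constant $c$ such that, for $d\ge1$,*

$$1/\tau\ \le\ \phi^*\ \le\ c\sqrt d\,\log(2d)/\tau .$$

The proof shows that about $d\log d$ columns already account for half of $\phi^*$. We use sampling by Lewis weights, which goes back to Talagrand [19]. Closely related statements for $\ell_1$ regression appear in [6]. We prove the form that we need.

**Lemma 3.** *Let $E'\subseteq E\subseteq\mathbb R^n$ be subspaces with $\dim E=l\ge1$, and let $f^1,\dots,f^k\in\mathbb R^n$. There is $\theta\ge0$ with $O(l\log2l)$ nonzero entries such that*

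$$\|\theta\circ v\|_1\le\tfrac98\|v\|_1\ \ \forall v\in E,\qquad\sum_jdist(\theta\circ f^j,\theta\circ E')\ge\tfrac12\sum_jdist(f^j,E').$$

*Proof.* By Lewis's theorem [15], there are $\omega_i\ge0$ and unit vectors $u_i\in\mathbb R^l$ such that $\sum_i\omega_iu_iu_i^T=I$ and $E$ consists of the vectors

$$v(\xi):=(\omega_iu_i^T\xi)_i,\qquad\xi\in\mathbb R^l.$$

Then $\sum_i\omega_i=l$. Also $\|\xi\|^2=\sum_i\omega_i(u_i^T\xi)^2\le\|\xi\|\,\|v(\xi)\|_1$. Hence $\|\xi\|\le1$ on the set $\mathcal X:=\{\xi\mid\|v(\xi)\|_1\le1\}$.

Put $K:=10^6\ln4l$ and $\beta_i:=\min(1,K\omega_i+1/n)$. Independently for each $i$, let $\theta_i=1/\beta_i$ with probability $\beta_i$, and $\theta_i=0$ otherwise.

*A deviation bound.* For $1$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$, put

$$D_\psi:=\sup_{\xi\in\mathcal X}\Big|\sum_i(\theta_i-1)\,\omega_i\,\psi_i(u_i^T\xi)\Big| .$$

Indices with $\beta_i=1$ contribute nothing. Symmetrization and the contraction principle [14, Theorem 4.12] give $\mathbb ED_\psi\le4\,\mathbb EZ$, where

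$$Z:=\sup_{\xi\in\mathcal X}|\xi^Ty|,\qquad y:=\sum_{i:\,\beta_i<1}\epsilon_i\theta_i\omega_iu_i,$$

and the $\epsilon_i$ are independent random signs.

For a unit vector $u$, the variable $u^Ty$ is a sum of independent symmetric terms. They are bounded by $1/K$ and have total variance at most $1/K$. Since $\cosh x\le1+x^2$ for $|x|\le1$, we get $\mathbb E\cosh(\gamma u^Ty)\le e^{\gamma^2/K}$ for $0<\gamma\le K$.

For $\xi\in\mathcal X$ write $\xi^Ty=\sum_i(\omega_iu_i^T\xi)(u_i^Ty)$. The coefficients satisfy $|\omega_iu_i^T\xi|\le\omega_i$, and their absolute values sum to at most $1$. By convexity,

$$\cosh(\gamma Z)\le1+\sum_i\omega_i\cosh(\gamma u_i^Ty).$$

Jensen's inequality now gives $\gamma\,\mathbb EZ\le\ln4l+\gamma^2/K$. With $\gamma=\sqrt{K\ln4l}$ we obtain $\mathbb ED_\psi\le0.008$.

Changing one $\theta_i$ changes $D_\psi$ by at most $1/K$. Therefore $\mathbb E[D_\psi\mid\theta_i\ne0]\le0.01$, and by Markov's inequality

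$$\Pr[D_\psi>1/8\mid\theta_i\ne0]\le0.08\qquad\forall i. \tag{10}$$

*The good event.* Let $\mathcal E$ be the event that $\theta$ has at most $10(Kl+2)$ nonzero entries and that $D_\psi\le1/8$ for the choice $\psi_i=|\cdot|$. By (10) and Markov's inequality, $\Pr[\mathcal E\mid\theta_i\ne0]\ge0.82$ for all $i$. On $\mathcal E$,

$$\tfrac78\|v\|_1\le\|\theta\circ v\|_1\le\tfrac98\|v\|_1\qquad\forall v\in E. \tag{11}$$

*The distances.* Fix $f=f^j$. After subtracting a nearest point of $E'$, we may assume that $\|f\|_1=dist(f,E')$. By duality there is $g\in[-1,1]^n$ with $g\perp E'$ and $g_if_i=|f_i|$ for all $i$. Let $\mathcal E_f$ be the event that $\mathcal E$ holds and that $D_\psi\le1/8$ for the choice $\psi_i(x)=g_ix$. Then $\Pr[\mathcal E_f\mid\theta_i\ne0]\ge0.74$ for all $i$.

On $\mathcal E_f$, let $v\in E'$ minimize $\|\theta\circ(f-v)\|_1$. Then $\|\theta\circ v\|_1\le2\|\theta\circ f\|_1$, so $\|v\|_1\le\frac{16}7\|\theta\circ f\|_1$ by (11). Since $g^Tv=0$,

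$$\|\theta\circ(f-v)\|_1\ge\sum_i\theta_ig_i(f_i-v_i)\ge\|\theta\circ f\|_1-\tfrac18\|v\|_1\ge\tfrac57\|\theta\circ f\|_1 .$$

It follows that

$$\mathbb E\big[1_{\mathcal E}\,dist(\theta\circ f,\theta\circ E')\big]\ge\tfrac57\sum_i|f_i|\Pr[\mathcal E_f\mid\theta_i\ne0]\ge\tfrac12\|f\|_1 .$$

Sum over $j$ and choose a suitable outcome in $\mathcal E$. $\square$

*Proof of Theorem 6.* By (1), the least feasible $\phi$ in (9) for a fixed $Y$ equals $\max_{p\in\mathcal Q}\sum_ip_i\|Y_{i\bullet}\|_1$. This is at least $\max_{p\in\mathcal Q}\|Y^Tp\|_1$. Since $Y^Tp=H^Tp$, the first inequality follows from (8).

The columns of $Y$ range independently over the sets $H_{\bullet j}+\ker G$. By the minimax theorem, there is $p\in\mathcal Q$ with

$$\phi^*=\sum_jdist(p\circ H_{\bullet j},\,p\circ\ker G).$$

Apply Lemma 3 with $E=p\circ span\,\mathcal F$, $E'=p\circ\ker G$ and $f^j=p\circ H_{\bullet j}$. The vector $w:=\theta\circ p$ has $r=O(d\log2d)$ nonzero entries and satisfies

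$$w^Tx\le\tfrac98\ \ \forall x\in\mathcal F,\qquad\sum_jdist(w\circ H_{\bullet j},\,w\circ\ker G)\ge\tfrac12\phi^*. \tag{12}$$

We may assume $\phi^*>0$, so that $r\ge1$. Work in the coordinates of the support of $w$. Let $\Pi$ be the orthogonal projection onto the complement of $w\circ\ker G$. Let $g$ be a standard Gaussian vector and put $z:=w\circ\Pi g$. Then $z\perp\ker G$.

For $\tau'<\tau$ we have $\tau'B\,\mathcal U\subseteq\mathcal K$. By (2) and (12),

$$\|H^Tz\|_1\le\tfrac98\|\Pi g\|_\infty/\tau .$$

Each entry of $\Pi g$ has variance at most $1$, so $\mathbb E\|\Pi g\|_\infty\le\sqrt{2\ln2r}$.

On the other hand, $\Pi(w\circ H_{\bullet j})$ differs from $w\circ H_{\bullet j}$ by an element of $w\circ\ker G$. Hence (12) gives

$$\mathbb E\|H^Tz\|_1=\sqrt{\tfrac2\pi}\sum_j\|\Pi(w\circ H_{\bullet j})\|\ge\sqrt{\tfrac2{\pi r}}\cdot\frac{\phi^*}2 .$$

Thus $\phi^*=O(\sqrt{r\ln2r})/\tau$, which is the second inequality. $\square$

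**Remark 1.** The analysis of (9) is sharp up to the logarithm. Take (7) with $b=2$ and $s$ a power of two. Let the two rows of $H$ in block $u$ be plus and minus the $u$-th row of a Hadamard matrix of order $s$. For $p\in\mathcal Q$ we have $\|H^Tp\|\le1$, so $1/\tau\le\sqrt s$. The vectors of $\ker G$ are constant on blocks, so the uniform vector $p$ gives $\phi^*\ge s$.

## 5 Concluding remarks

For the convex regions of support set and optimal partition invariancy, the loss incurred by a short description is controlled by the degeneracy dimension, however many variables and parameters there are. For fixed $d$, the worst-case size rises from $n$ to $n^{d+1}$ in steps located at the factors $2(d+1)/t-1$. Under SETH, the time needed for grouped tolerances rises at the same factors.

Three questions remain open. We have not determined the exponent exactly at the steps $\rho=2(d+1)/t-1$ with $1<t\le d$. We do not know whether the factor $\sqrt{\log 2d}$ in Theorem 3 is necessary. Finally, the lower bound in Theorem 5 uses large groups and does not apply to Wendell's box. For the box, an algorithm other than (9) might achieve a smaller power of $d$ than the square root.
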